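# Information Regularization Approximates Every Convex Criterion with Four Classes, but Not with Three

Claude

*Autonomous unpublished manuscript*

## Abstract

The criterion of information regularization is convex for every choice of regions. We ask whether anything more can be said about it. Fix the probability of one class on some designated groups of points, and minimize the criterion over everything else. With four or more classes, the resulting functions approximate every continuous convex function uniformly, up to scale and an additive constant. Equally weighted regions of equal size suffice. The construction uses auxiliary labeled points, and the region size depends on the target and the accuracy. With three classes, a dimension-free curvature inequality rules this out for all regions and weights. As an application, we show that with four classes a single confident prediction can require reading $n^{1-\epsilon}$ labels. This holds even when the regions have bounded size, depending on $\epsilon$, and 99% of every region is labeled.

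## 1 Introduction

Graph-based methods for semi-supervised learning penalize disagreement between related points, using squared differences [2] or divergences between label distributions [1, 3]. The information regularizer of Corduneanu and Jaakkola [1] charges each *region*, a weighted set of points, the mutual information between a point and its label. They show that the criterion is convex and minimize it by local propagation. They leave open how the choice of regions shapes the method.

We determine here for which numbers of classes convexity is the only restriction. A region only asks its points to agree, so one might expect every information regularizer to be a smoothness penalty of some kind. With four classes, however, regions can impose arbitrary linear constraints, and through them any convex cost. With three classes they cannot even approximate a quadratic penalty on the sum of three class probabilities. Both statements concern the value of the criterion at every configuration, not only the location of its minimum. Costs can be added, so the construction works with linear overhead on bounded-degree graphs, including graphs with cycles.

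The closest earlier results concern other objectives. Průša and Werner [4, 5] encode any linear program in the LP relaxation of a three-label Markov random field, even with Potts interactions. Itai [6] does the same with two-commodity flows. We borrow their plan of assembling equations from copying and addition. Their problems come with linear costs and constraints, whereas ours must be extracted from entropies. Camar-Eddine and Seppecher [7] prove an analogous density theorem for elastic energies. Our impossibility proof finds an operation that every term nearly respects, a strategy familiar from valued constraints [8]. We know of no published counterpart of either result for information regularization.

Section 2 sets up the problem. We then prove the lower bound for three classes, give the construction for four, and derive a limit on local computation.

## 2 The regularization problem

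Let $\mathcal S$ be a set of $n$ points. Those in $\mathcal S_l$ carry labels $y_x\in\{0,\dots,k-1\}$, where $k\ge2$. Write $\Delta$ for the simplex of label distributions and $Q_x\in\Delta$ for the conditional $Q(\cdot|x)$.

A *system* consists of these data, a family of regions $R\subseteq\mathcal S$, and weights $w_{xR}>0$ for $x\in R$. Two regions may contain the same points. Put
$$w_x=\sum_Rw_{xR},\qquad w_R=\sum_xw_{xR},\qquad Q_R=\sum_{x\in R}\frac{w_{xR}}{w_R}Q_x .$$
The criterion is
$$J(Q)=\sum_R\sum_{x\in R}w_{xR}\,\mathrm{KL}(Q_x\|Q_R)-\beta\sum_{x\in\mathcal S_l}w_x\log Q_x(y_x).\tag{1}$$
If $w_{xR}=P(R)P(x|R)$, $w_x=1/n$ and $\beta=n/(\lambda|\mathcal S_l|)$, then $\lambda J$ is the criterion of [1]. We fix any $\beta\in(0,\infty]$. The value $\infty$ means that labeled points are clamped to their labels, a variant also proposed in [1].

The average $Q_R$ minimizes the term of region $R$ over all distributions. We may therefore treat the $Q_R$ as free variables, and $J$ is jointly convex in all the $Q_x$ and $Q_R$.

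Given disjoint nonempty groups $V_1,\dots,V_m$ of unlabeled points, define the *induced criterion*
$$E(z)=\min\{J(Q):\ Q_x(1)=z_i\text{ for all }i\text{ and all }x\in V_i\},\qquad z\in[0,1]^m .$$
It is finite and convex. Our question is which convex functions can be approximated by $aE+b$ with $a>0$.

Call a system *$(r,\gamma)$-regular* if every region has $r$ points, at least $\gamma r$ of them labeled, every point lies in $r$ regions, and all weights equal $1/(nr)$. Such a system satisfies the normalization of [1], with uniform $P(R)$ and $P(x|R)$. Our main examples are regular, while the next section allows arbitrary weights.

## 3 Regularizer and the number of classes

Throughout this section $k\le3$. The idea is to combine several cheap perturbations of a solution, nonlinearly, into a new cheap perturbation outside their span.

For $v\in\mathbb R^m$ let $|v|$ be the Euclidean norm, and set
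$$\psi(v)=\tfrac12\big(\max_jv_j+\min_jv_j\big).$$
This function is 1-Lipschitz, and $\psi(cv)=c\psi(v)$ for every real $c$. Hence
$$|\psi(v)+\psi(v')|\le|v+v'|.\tag{2}$$
The corresponding inequality for three vectors is false when $m\ge3$. This is where the number of classes enters.

Let $p$ be an interior point of $\Delta$. Call a family $U=(U_y)$ of vectors in $\mathbb R^m$, one for each class, *balanced at $p$* if $\sum_yp_yU_y=0$.

**Lemma 1** *Let $k\le3$. There are an absolute constant $C_0$ and real numbers $\Psi_y(p,U)$, defined whenever $U$ is balanced at $p$, such that:*

1. *$\sum_yp_y\Psi_y(p,U)=0$.*
2. *$\Psi_y(p,U)=\psi(U_y)$ if $p_y\le1/4$.*
3. *$\Psi_y(p,U)^2\le C_0|U_y|^2$.*
4. *If also $U'$ is balanced at $p'$, then*
$$\sum_yp_y\big(\Psi_y(p,U)-\Psi_y(p',U')\big)^2\le C_0\sum_yp_y|U_y-U'_y|^2 .$$

**Proof** For any family $U$ put $A(p,U)=\sum_yp_y\psi(U_y)$. Define
$$\theta_y(p)=\frac{(p_y-1/4)_+}{\sum_jp_j(p_j-1/4)_+},\qquad \Psi_y(p,U)=\psi(U_y)-\theta_y(p)A(p,U).$$
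The denominator is at least $\frac14\sum_j(p_j-\frac14)_+\ge\frac1{16}$. So for an absolute constant $L$, each $\theta_y$ is bounded by $L$ and is $L$-Lipschitz in the $\ell_1$ norm. Also $\sum_yp_y\theta_y(p)=1$. Properties 1 and 2 follow.

Applying (2) to the at most two classes other than $y$ gives
$$|A(p,U)|\le p_y|U_y|+\Big|\sum_{j\ne y}p_jU_j\Big|=2p_y|U_y|.$$
Since $p_y\theta_y(p)\le1$, we get $|\Psi_y(p,U)|\le3|U_y|$. This is property 3.

For property 4 let $e=(\sum_yp_y|U_y-U'_y|^2)^{1/2}$. By Cauchy–Schwarz,
$$|A(p,U)-A(p,U')|\le e,\qquad\Big|\sum_yp_yU'_y\Big|\le e .$$
Let $c_-\le1\le c_+$ be the least and greatest of the ratios $p_y/p'_y$. For $c=c_\pm$ the vector $p-cp'$ has at most two nonzero entries. By (2) and the balance of $U'$,
$$|A(p,U')-cA(p',U')|=\Big|\sum_y\psi\big((p_y-cp'_y)U'_y\big)\Big|\le\Big|\sum_yp_yU'_y\Big|\le e.\tag{3}$$
The left side is convex in $c$, so it is also at most $e$ at $c=1$. Therefore
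$$|A(p,U)-A(p',U')|\le2e .$$
Subtracting the two cases of (3), and using $\|p-p'\|_1\le c_+-c_-$, gives
$$\|p-p'\|_1\,|A(p',U')|\le2e .$$
Together these bounds imply $|\theta_y(p)A(p,U)-\theta_y(p')A(p',U')|\le4Le$. The triangle inequality now gives property 4 with constant $(1+4L)^2$. $\square$

Write $\mathbf 1$ for the all-ones vector, $\mathbf e_j$ for the $j$th coordinate vector, and $d_j=\mathbf e_j-\mathbf 1/m$. Let $\partial_d$ denote the derivative along $d$.

**Theorem 2** *There is an absolute constant $C$ such that, for $k\le3$ and $m\ge3$, every induced criterion satisfies*
$$\partial_{\mathbf 1}^2E\le C\sum_{j=1}^m\partial_{d_j}^2E\qquad\text{on }(0,1/4)^m,\tag{4}$$
*in the sense of distributions. Consequently there is an absolute $\epsilon_0>0$ such that, for $m=3$, every such $E$ and all $a\ge0$, $b\in\mathbb R$ satisfy*
$$\sup_{z\in[0,1]^3}\big|aE(z)+b-(z_1+z_2+z_3)^2\big|\ge\epsilon_0 .$$

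The sum in (4) is the Laplacian in the directions orthogonal to $\mathbf 1$. After dividing by $m$, the inequality bounds the curvature along the unit diagonal by $C$ times the average curvature across it. Thus, in this range of $z$, three classes cannot hold a class proportion stiff while leaving the individual probabilities free.

**Proof** Treat the $Q_R$ as free variables, and call both points and regions *nodes*. Suppose first that $\beta<\infty$. Add to $J$ the barrier $-\eta\sum_{v,y}\log Q_v(y)$, where $v$ runs over the nodes and $\eta>0$. Let $E_\eta$ be the resulting induced criterion.

The new objective has a positive definite Hessian and diverges at the boundary. For $z\in(0,1/4)^m$ it therefore has a unique constrained minimizer $Q$, which is interior. By the implicit function theorem, $E_\eta$ is smooth.

The second derivative of the objective along the perturbation $Q_v(y)u_v(y)$ is
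$$H(u)=\sum_{x,R}w_{xR}\sum_yQ_x(y)\big(u_x(y)-u_R(y)\big)^2+\sum_{v,y}c_{vy}\,u_v(y)^2,$$
where the coefficients $c_{vy}\ge0$ come from the loss and the barrier. By the Schur complement formula, $\partial_d^2E_\eta(z)$ is the minimum of $H(u)$ subject to
$$\sum_yQ_v(y)u_v(y)=0\ \text{ at every node},\qquad z_iu_x(1)=d(i)\ \text{ for }x\in V_i .\tag{5}$$

Let $u^j$ attain this minimum for $d=d_j$. Put $U_v(y)=(u^1_v(y),\dots,u^m_v(y))$, so that $U_v$ is balanced at $Q_v$. Define $\tilde u_v(y)=\Psi_y(Q_v,U_v)$.

For $x\in V_i$ we have $z_iU_x(1)=d_i$, because $d_j(i)=d_i(j)$. Moreover $\psi(d_i)=\frac12-\frac1m\ge\frac16$. By properties 1 and 2 of Lemma 1, $\tilde u$ satisfies (5) for the direction $(\frac12-\frac1m)\mathbf 1$. By properties 3 and 4, $H(\tilde u)\le C_0\sum_jH(u^j)$. This proves (4) for $E_\eta$ with $C=36C_0$.

As $\eta\downarrow0$, $E_\eta$ decreases to $E$. Indeed, by convexity, mixing a minimizer of $J$ with a small amount of a feasible interior configuration raises $J$ arbitrarily little. As $\beta\uparrow\infty$, compactness shows that $E$ increases to the clamped induced criterion. Both limits are dominated on compact subsets of the box, so (4) passes to them.

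Finally let $m=3$, $\mathcal L=\partial_{\mathbf 1}^2-C\sum_j\partial_{d_j}^2$ and $F=(z_1+z_2+z_3)^2$. Then $\mathcal LF=18$. Fix a smooth probability density $\chi$ with compact support in $(0,1/4)^3$. By (4),
$$18\le\int(F-aE-b)\,\mathcal L\chi\le\|F-aE-b\|_\infty\|\mathcal L\chi\|_1 .$$
We may take $\epsilon_0=18/\|\mathcal L\chi\|_1$. $\square$

## 4 The representation problem

One more class removes every obstruction except convexity.

**Theorem 3** *Fix $k\ge4$, $\beta\in(0,\infty]$, $\gamma<1$ and $\epsilon>0$.*

*(a) For every continuous convex $F$ on $[0,1]^m$ there are an integer $r$, an $(r,\gamma)$-regular system with groups $V_1,\dots,V_m$, and constants $a>0$, $b$ such that $\|aE+b-F\|_\infty\le\epsilon$.*

*(b) Fix also a continuous convex $\varphi$ on $[0,1]^q$ and an integer $d$. Let $F$ be a sum of $T$ copies of $\varphi$, each applied to $q$ distinct variables, with each variable used at least once and at most $d$ times. Then error $\epsilon T$ can be achieved with $n=O(T)$. Both $r$ and the implied constant depend only on the fixed data.*

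For example, part (b) covers total variation and $p$-Laplacian penalties on bounded-degree graphs. It also covers penalties such as $|z_i+z_j-1|$, which ask neighbors to disagree. We first construct weighted systems and then remove the weights.

### 4.1 Gadgets

A *gadget* is a system with some unlabeled points marked as terminals, whose regions all have the following form. Each contains one or two unlabeled points and one labeled point, its *anchor*. The anchor belongs to no other region and carries more than a fraction $\gamma$ of the region's weight.

The *size* of a gadget is its number of regions. Its *cost* $G$ is the minimum of $J$ given the terminal conditionals, plus any constant we choose. The cost is continuous, because the first sum in (1) is uniformly continuous in the $Q_x$ and the loss does not involve the terminals. Scaling all weights scales the cost. Joining gadgets along terminals adds their costs.

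To handle hard constraints, call a lower semicontinuous $f:\Delta^m\to(-\infty,\infty]$ *representable* if, for every continuous real $g<f$, some gadget has $g\le G\le f$. We say that $f$ has size $s$ if gadgets of size at most $s$ always suffice. A constraint is identified with the function that is $0$ where it holds and $\infty$ elsewhere.

**Lemma 4** *Representability is preserved by positive scaling, adding constants, sums over possibly overlapping sets of variables, minimization over variables, increasing limits and uniform limits. Sizes add under sums. The other operations preserve a common size bound.*

**Proof** Scaling and constants are immediate.

Suppose $g<f_1+f_2$. By lower semicontinuity there are continuous $g_{i,j}<f_i$ increasing to $f_i$ as $j\to\infty$. The open sets $\{g<g_{1,j}+g_{2,j}\}$ increase and cover a compact space, so one of them is the whole space. Join the gadgets for that $g_{1,j}$ and $g_{2,j}$.

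If $g(Q)<\min_{Q'}f(Q,Q')$, choose a gadget between $g$ and $f$, and unmark the terminals $Q'$.

If $f_j\uparrow f$ and $g<f$, the same compactness argument gives $g<f_j\le f$ for some $j$.

Finally suppose $f-\delta_j\le f_j\le f+\delta_j$ with $\delta_j\to0$. Since $\inf(f-g)>0$, we have $g<f_j-\delta_j\le f$ for large $j$. $\square$

In particular, if $f\ge0$ is representable, so is the constraint $f=0$, as the increasing limit of $jf$. Representable constraints may be imposed together, and auxiliary variables may be eliminated.

Write $h(s)=s\log s$, with $h(0)=0$, and let $\kappa=1-e^{-\beta}$.

**Lemma 5** *Consider one region whose anchor has class $a$ and weight $N$, and whose unlabeled points have fixed weights $w_x$. With sums over these unlabeled points, put $\mu_y=\sum_xw_xQ_x(y)$ and $\mu=\sum_{y\ne a}\mu_y$. As $N\to\infty$, the minimum of $J$ over the anchor's conditional is*
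$$\sum_xw_x\sum_yh(Q_x(y))-\sum_{y\ne a}h(\mu_y)+(1+\log\kappa N)\,\mu+o(1),\tag{6}$$
*uniformly in the $Q_x$.*

**Proof** Treat $Q_R$ as free and put $\rho=1-Q_R(a)$. If the anchor places mass $\sigma$ outside class $a$, it is best spread in proportion to $Q_R$. For finite $\beta$ the anchor therefore contributes $NK(\rho)$, where
$$K(\rho)=\min_\sigma\big[\mathrm{kl}(\sigma\|\rho)-\beta\log(1-\sigma)\big]$$
and $\mathrm{kl}$ is the binary divergence. We have
$$K(\rho)\ge\min_\sigma[\mathrm{kl}(\sigma\|\rho)+\beta\sigma]=-\log(1-\kappa\rho)\ge\kappa\rho .$$
Substituting $\sigma=\rho e^{-\beta}/(1-\kappa\rho)$ shows that $K(\rho)\le\kappa\rho+O(\rho^2)$ for small $\rho$. For $\beta=\infty$ we have $K(\rho)=-\log(1-\rho)$, and both bounds still hold.

Given $\rho$, the best choice for $y\neq a$ is $Q_R(y)=\rho\mu_y/\mu$. The cost becomes the first two terms of (6) plus
$$\min_\rho\big[NK(\rho)+\mu\log(\mu/\rho)-\mu_a\log(1-\rho)\big].$$
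This is at least $\min_\rho[N\kappa\rho+\mu\log(\mu/\rho)]=(1+\log\kappa N)\mu$. The choice $\rho=\mu/(\kappa N)$ attains that value up to $O(1/N)$. When $\mu=0$ the minimum is $0$, attained at $\rho=0$. $\square$

### 4.2 Linear costs and linear constraints

**Lemma 6** *For fixed $k$, the following are representable with bounded size:*

*(a) every affine function of one conditional, and every constraint restricting its support to a given set of classes;*

*(b) for each class $a\ne0$ and each $c>0$, the link*
$$Q_x(0)=Q_{x'}(0)=0,\qquad Q_x(a)=c\,Q_{x'}(a).$$

A link ties one coordinate and leaves the other nonzero classes unaffected. It does so through an intermediate point that shares only class $a$ with its neighbors.

**Proof** (a) For one unlabeled point of weight 1, formula (6) reads
$$h(Q(a))+(1+\log\kappa N)(1-Q(a))+o(1).$$
After division by $\log N$ this tends uniformly to $1-Q(a)$. Every affine function on $\Delta$ is a constant plus a nonnegative combination of these $k$ functions. A support constraint is the zero set of a sum of coordinates.

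(b) Take a region with an anchor of class 0, the point $x$ with weight 1, and a new point $v$ with weight $w$. Cancel the term $(1+\log\kappa N)\mu$ of (6) using part (a), and let $N\to\infty$. Impose $Q_x(0)=0$, and restrict $v$ to the classes $\{0,a\}$.

Put $s=Q_x(a)$ and $t=wQ_v(a)$. For $y\notin\{0,a\}$ we have $\mu_y=Q_x(y)$, so the terms of class $y$ cancel. What remains is
$$h(s)+h(t)-h(s+t)-t\log w+w\,h(1-t/w).$$
By adding affine functions, we can turn this into $D_c(s,t)+e_w(t)$ for any $c>0$, where
$$D_c(s,t)=h(s)+h(t)-h(s+t)+s\log(1+c)+t\log(1+1/c),$$
$$e_w(t)=w\,h(1-t/w)+t .$$
The function $D_c$ is $s+t$ times the divergence of $(s,t)/(s+t)$ from $(1,c)/(1+c)$. It is therefore nonnegative and vanishes exactly when $t=cs$. Also $0\le e_w(t)\le t^2/w$ on $[0,w]$.

Attach $x$ and $x'$ to the same $v$ by two such regions, with parameters $1$ and $c$ respectively. Put $s'=Q_{x'}(a)$. Minimizing over $v$ represents the function that equals
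$$f_w(s,s')=\min_{0\le t\le w}\big[D_1(s,t)+D_c(s',t)+2e_w(t)\big]$$
when $Q_x(0)=Q_{x'}(0)=0$, and is infinite otherwise.

Let $f(s,s')=\min_{t\ge0}[D_1(s,t)+D_c(s',t)]$. As $t\to\infty$, $D_1(s,t)\to\infty$ uniformly in $s\in[0,1]$. The minimum is thus attained in a fixed interval $[0,t_0]$, and $f\le f_w\le f+2t_0^2/w$ for $w\ge t_0$. So $f$, with the same support constraints, is representable. It is nonnegative and vanishes exactly when $s=cs'$. $\square$

Let $\Delta_0=\{Q\in\Delta:Q(0)=0\}$.

**Lemma 7** *If $k\ge4$, every continuous convex function on $\Delta_0^m$, extended by $\infty$ to $\Delta^m$, is representable.*

**Proof** A *register* is a point restricted to the classes $\{1,2\}$. Its value is $Q(1)\in[0,1]$. The following constraints have bounded size. All links have $c=1$ unless stated otherwise.

*Constants and scaling.* Support constraints give registers of value 0 and 1. A link in class 1 with parameter $c$ imposes $u=cv$ on two registers.

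*Reading a coordinate.* We can require a register to equal $Q_x(a)$, for $Q_x\in\Delta_0$ and $a\ne0$. If $a=1$, this is a link. Otherwise choose a class $b\notin\{0,1,a\}$. Link $x$ in class $a$ to a point restricted to $\{a,b\}$. Link that point in class $b$ to a point restricted to $\{b,1\}$, and link the latter to the register in class 1. The three links carry the values $Q_x(a)$, $1-Q_x(a)$ and $Q_x(a)$.

*Addition.* Take a point restricted to $\{1,2,3\}$, and read its coordinates 1 and 2 into registers $u$ and $v$. Link it in class 3 to a point restricted to $\{1,3\}$, and read coordinate 1 of that point into a register $u'$. The auxiliary conditionals can be chosen to satisfy these constraints exactly when $u'=u+v$.

Now consider a linear equation among registers. Move terms so that all coefficients are positive, and rescale so that the coefficients on each side sum to at most 1. All partial sums then fit in registers, so the equation is representable. An inequality becomes an equation after adding a slack register with a large enough coefficient.

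Let $F=\max_j\ell_j$ for finitely many affine functions $\ell_j$. By shifting and scaling we may assume that $0\le F\le1$ on $\Delta_0^m$. Read the coordinates of the terminals into registers. Then
$$F=\min\{u\in[0,1]:u\ge\ell_j\text{ for all }j\}$$
is representable. Every continuous convex function is an increasing limit of such maxima. $\square$

The proof also bounds the size. Consider a linear program with variables in $[0,1]$, some of them treated as parameters. Its value function is representable with a number of regions linear in the total number of variables, constraints and nonzero coefficients. This number does not depend on the accuracy, although the weights do.

### 4.3 Uniform regions

We may assume that gadgets have rational weights, at the price of an arbitrarily small uniform error. Indeed, with the $Q_R$ free, (1) is a combination of nonnegative terms with coefficients linear in the weights. Multiplying each weight by a factor in $[1,1+\delta]$ therefore multiplies the bounded minimum by such a factor. Adding regions of tiny weight also ensures that every point belongs to a region.

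**Lemma 8** *Take a system with integer weights of total $W$, in which every point belongs to a region and labeled points carry at least a fraction $\gamma$ of each region's weight. Let $r$ be a common denominator of all the ratios $w_{xR}/w_x$ and $w_{xR}/w_R$. There is an $(r,\gamma)$-regular system on $rW$ points, each a copy of an original point, whose criterion $J'$ has the following properties.*

*(a) If $\bar Q_x$ is the average of $Q$ over the copies of $x$, then $J'(Q)\ge J(\bar Q)/W$. Equality holds when all copies of each point agree.*

*(b) If $x$ shares a region with a labeled point of class $a$, then at every minimizer of $J'$ all copies of $x$ give class $a$ the same probability.*

**Proof** Make $rw_x$ copies of each point $x$, with its label if it has one, and $rw_R$ copies of each region $R$. Number the copies from zero. For $x\in R$ put $d=rw_{xR}/w_x$. For each $0\le i<r^2w_{xR}$, place copy $\lfloor i/d\rfloor$ of $x$ in copy $i\bmod rw_R$ of $R$. No membership is repeated, since $d\le r\le rw_R$.

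Each copy of $x$ lies in $d$ copies of $R$, and each copy of $R$ contains $rw_{xR}/w_R$ copies of $x$. With all weights equal to $1/(r^2W)$, the system is $(r,\gamma)$-regular.

The memberships arising from $(x,R)$ have total weight $w_{xR}/W$. Apply the log-sum inequality [9] to them, separately for each class. Their contribution is at least $w_{xR}\mathrm{KL}(\bar Q_x\|\bar Q_R)/W$, where $\bar Q_R$ is the average over the copies of $R$. Jensen's inequality handles the loss. This proves (a).

At a minimizer all these inequalities are equalities, since otherwise averaging would lower $J'$. Let $x^*\in R$ have label $a$. Strict convexity of $-\log$, or clamping, forces all copies of $x^*$ to give class $a$ the same positive probability. Equality in the log-sum inequality means that the numerators are proportional to the denominators. For the pair $(x^*,R)$, this shows that all copies of $R$ give class $a$ the same positive probability. For the pair $(x,R)$, it then gives (b). $\square$

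**Proof of Theorem 3** Part (a) is the case $T=1$ of part (b).

Regard $\varphi$ as a function on $\Delta^q$ through the coordinates $Q(1)$. By Lemma 7 and rational approximation, there is a gadget with rational weights such that $G\ge\varphi-\epsilon$ on $\Delta^q$ and $G\le\varphi+\epsilon$ on $\Delta_0^q$.

Take one point $x_i$ for each variable, and attach one copy of the gadget for each term of $F$. Whenever $Q_{x_i}(1)=z_i$ for all $i$, the total cost is at least $F(z)-\epsilon T$. If also $Q_{x_i}(2)=1-z_i$, it is at most $F(z)+\epsilon T$.

Clear the denominators of the weights. All $w_x$ and $w_R$ are then integers bounded in terms of the fixed data, and $W=O(T)$. Apply Lemma 8 with a fixed $r$, and let $V_i$ be the set of copies of $x_i$. By Lemma 8(a), this only rescales the induced criterion. $\square$

## 5 Limits of local computation

On an $(r,\gamma)$-regular system with $\gamma>0$, the harmonic prediction of [2] is easy to estimate at a single point. Walk repeatedly to a random region and then to a random point of it, and stop at the first label. The expected number of steps is at most $1/\gamma$, and a constant number of walks gives constant accuracy.

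The updates of [1] are also local averages, so one might hope for a similar estimate. The next theorem rules this out for every algorithm. The nearest result we know is that of Andoni, Krauthgamer and Pogrow [10]. They show that estimating one coordinate of a well-conditioned positive definite linear system with sparsity $d$ can require $n^{\Omega(1/d^2)}$ probes. Here the exponent approaches 1, which is the most possible.

**Theorem 9** *Fix $k\ge4$, $\beta\in(0,\infty]$, $\gamma<1$ and $0<\epsilon<1$. There is an $r$ such that, for infinitely many $n$, some $(r,\gamma)$-regular system on $n$ points has an unlabeled point $x_0$ and at least $n^{1-\epsilon}$ disjoint blocks of labeled points with the following property.*

*Give each block a common label, 1 or 2, and keep the other labels fixed. Let $y^*=1$ if the number of blocks labeled 2 is even, and $y^*=2$ otherwise. Then every minimizer of $J$ has $Q_{x_0}(y^*)\ge0.99$.*

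*Consequently, a randomized algorithm that knows the regions and reads fewer than $n^{1-\epsilon}$ labels finds the predicted class at $x_0$ with probability at most $1/2$ on some input.*

**Proof** Put $\delta=1/1000$, and choose $M\ge2$ with $M\ge(8M)^{1-\epsilon/2}$. Let $\pi:\{1,2\}^M\to\{1,2\}$ be parity, encoded as in the statement. Define the convex function
$$F(Q_1,\dots,Q_M,Q)=\max_{b\in\{1,2\}^M}\Big[4\sum_{i=1}^MQ_i(b_i)-Q(\pi(b))\Big].$$
We use two of its properties.

- If $Q_i(b_i)\ge3/4$ for all $i$, then $b$ attains the maximum for every $Q$. Any other choice loses at least 2 in the sum and gains at most 1 in the last term.
- Replacing $Q_i$ by the point mass on a class $y$ changes $F$ by at most $4(1-Q_i(y))$.

We fix three gadgets with rational weights.

1. By Lemma 7 there is a gadget $G$ with $|G-F|<\delta$ on $\Delta_0^{M+1}$. By continuity and compactness, there is $\tau>0$ such that this bound holds whenever all arguments give class 0 probability at most $\tau$.
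2. For $b\in\{1,2\}$, the proof of Lemma 6(a) gives a single region with an anchor of class $b$ whose cost $G_b$ is within $\delta$ of $-Q(b)$. Its weights do not depend on $b$.
3. Let $B$ bound the oscillations of $G$ and $G_b$, and put $\Lambda=(2B+2\delta)/\tau$. Note that $\sum_{a\ne0}(1-Q(a))=k-2+Q(0)$. So one such region for each nonzero class, suitably weighted, gives a cost $Z$ within $\delta$ of $\Lambda Q(0)$.

Place an unlabeled point at each vertex of a complete $M$-ary tree of depth $D$. An internal vertex $v$ receives a copy of $G$, with its children as the first $M$ terminals and $v$ as the last. A leaf with input $b$ receives $G_b$. Every vertex also receives $Z$. Multiply the weights of both gadgets at depth $j$ by $8^j$.

At a minimizer of $J$, the conditionals on the tree minimize the sum of these gadget costs. Changing $Q_v$ affects only the two gadgets of $v$ and the copy of $G$ at its parent.

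First replace $Q_v$ by the point mass on class 1. This cannot lower the cost. After dividing by $8^j$, where $j$ is the depth of $v$, we get
$$0\le B+B/8+2\delta-\Lambda Q_v(0).$$
Hence $Q_v(0)\le\tau$ at every vertex, and each copy of $G$ is within $\delta$ of $F$.

Let $y_v$ be the parity of the inputs below $v$, and put $e_v=1-Q_v(y_v)$. We show by induction from the leaves that $e_v<0.01$. Replace $Q_v$ by the point mass on $y_v$, and again divide all changes by $8^j$. The copy of $G$ or $G_b$ at $v$ changes by at most $-e_v+2\delta$. For an internal vertex this uses the induction hypothesis and the first property of $F$. The cost $Z$ rises by at most $2\delta$. By the second property, the parent's gadget rises by at most $(4e_v+2\delta)/8$. Thus
$$0\le-e_v+4\delta+(4e_v+2\delta)/8,$$
which gives $e_v\le8.5\,\delta<0.01$.

Now clear denominators and apply Lemma 8. The ratios $w_{xR}/w_x$ and $w_{xR}/w_R$ lie in a finite set independent of $D$, so one $r$ serves for all depths. We have $n=O((8M)^D)$, so $M^D\ge n^{1-\epsilon}$ for large $D$. The blocks are the sets of copies of the $M^D$ input anchors, and $x_0$ is any copy of the root.

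By Lemma 8(a), averaging a minimizer of the regular system gives a minimizer of the weighted one. Through $Z$, the root shares regions with anchors of classes 1 and 2. Lemma 8(b) therefore gives $Q_{x_0}(y^*)\ge0.99$.

Finally, choose the block labels independently and uniformly. An algorithm that reads fewer than $M^D$ labels misses a block. Conditionally on everything it has read, $y^*$ is uniform. $\square$

## 6 Discussion

For four or more classes, the convexity observed in [1] is the whole description of the induced criteria, up to scale, additive constants and uniform approximation. Any further guarantee about them that survives these operations, such as submodularity, needs an assumption on the regions. Equal weights, equal sizes and a large labeled fraction are not enough. Four is the exact threshold, since inequality (4) holds for two and three classes.

Some auxiliary labels are necessary, because without them the criterion is minimized by every constant assignment. With clamped labels and arbitrary weights, one labeled point per class is enough. Anchors of the same class can be merged without changing $J$, and singleton regions, which cost nothing, can then equalize the $w_x$.

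The region sizes in Theorems 3 and 9 come from limiting arguments, and we give no useful numerical bound on them. The results therefore leave room for stronger guarantees when regions are very small. We also do not describe exactly which functions three classes can approximate, and we do not claim that Theorem 9 needs four classes.
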